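\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\GAI}{\mathrm{GAI}}

\title{Dominance of Generative Augmented Inference:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Augmented Inference (GAI) combines scarce human labels with AI-generated features to estimate a possibly misspecified generalized linear model. Lu, Wang, Zhang and Zhang (2026) show that, under random labeling, it has the smallest asymptotic covariance in a family of debiased estimators that contains human-data-only estimation and prediction-powered inference. Their proof uses consistency theorems for convex criteria and Donsker theory. We prove all four parts of their theorem from one identity and one inequality. The identity splits the score into three orthogonal terms, of which only one depends on the estimator. The inequality bounds the growth of the empirical score along rays, and gives existence, consistency and the $\sqrt n$ rate together. The proof is self-contained and uses no probability beyond the law of large numbers, the central limit theorem, Chebyshev's inequality and Slutsky's lemma. It also covers tuning parameters outside $[0,1]$, which the original theorem includes but its proof does not. There the score can have several zeros, and an example shows that a rule for choosing among them is necessary.
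\end{abstract}

\noindent\textbf{Key words:} Data Augmentation, Prediction-Powered Inference, Generalized Linear Model, Asymptotic Efficiency

\section{Introduction}

Human responses are the expensive input to a conjoint survey or a pricing experiment. A large language model can supply predictions, reasoning and embeddings for every observation at little cost, but these outputs may be biased. Lu et al.\ (2026) propose Generative Augmented Inference (GAI), which uses such outputs as features for predicting the human label and corrects the prediction on the labeled sample.

Their main result, their Theorem~2, is a dominance theorem. When labels are collected at random, no member of a large family of debiased estimators has smaller asymptotic variance than GAI in any direction. The family contains the primary-only estimator, which uses human labels alone, as well as prediction-powered inference (PPI) and its tuned version PPI++. The proof has six steps and calls on a second theorem, three lemmas and a corollary. These rest in turn on the theory of convex M-estimation and of empirical processes.

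This raises a question: \emph{how much asymptotic theory does the dominance theorem need?} We show that first-course limit theorems and calculus suffice. The argument has two parts.
\begin{enumerate}
\item \textbf{Split the score.} Reveal an observation in the order in which it is collected: features, labeling decision, label. The score splits into three orthogonal increments. Only the second depends on the estimator, and for GAI it is zero.
\item \textbf{Invert the score.} Labels, predictions and fitted nuisance functions enter the empirical score only through a vector that does not depend on the parameter. One lower bound on the remaining part linearizes every estimator in the theorem.
\end{enumerate}

\subsection{Contribution}

\begin{enumerate}
\item \textbf{An Elementary Proof.} Appendices~\ref{app:main} and~\ref{app:lemma} contain the whole proof of the dominance theorem (Theorem~\ref{thm:main}). It uses no result of Lu et al., no Donsker class, no convexity lemma, no fixed-point theorem and no preliminary consistency theorem.
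\item \textbf{The Full Range of the Theorem.} Lu et al.\ state the theorem for every real tuning parameter $\lambda$, but define the estimators and prove consistency for $\lambda\in[0,1]$. On that interval we treat every exact or approximate minimizer of the score norm. Outside it we break ties among minimizers by distance to the primary-only estimator. Example~\ref{ex:roots} shows that with arbitrary tie-breaking the statement would be false.
\item \textbf{Two Short Consequences.} The same argument gives dominance over PPI and PPI++ in their published normalization (Corollary~\ref{cor:ppi}). It also proves the asymptotic normality theorem of Lu et al.\ for estimated labeling probabilities (Theorem~\ref{thm:mar}).
\end{enumerate}

\section{Literature Review}

\textbf{Augmented Inverse Probability Weighting.} The GAI score has augmented inverse probability weighted form, as Lu et al.\ point out. That the conditional mean is the best augmentation is due to Robins et al.\ (1994), and our three-term identity is their projection argument written out for this family. The orthogonality behind it is standard. It appears in Step~4 of the proof of Lu et al.\ and, for another estimand, in Mezger et al.\ (2026). We control the fitted nuisance functions by the conditional Chebyshev argument for cross-fitting (Chernozhukov et al.\ 2018), which Lu et al.\ also use.

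\medskip\noindent
\textbf{Prediction-Powered Inference.} PPI and PPI++ are due to Angelopoulos et al.\ (2023a,b). The second paper proves asymptotic normality given consistency, and obtains consistency separately from convexity or compactness. The closest earlier dominance result is Theorem~1 of Ji et al.\ (2025). It identifies the optimal imputed loss in a two-sample design, assuming a convex objective, and their cross-fitted estimator attains the bound. Lee and Kim (2026) prove semiparametric efficiency of PPI with a score-calibrated predictor. These papers treat general losses or estimating functions, whereas our proof exploits the canonical GLM form.

\medskip\noindent
\textbf{Asymptotics Without Empirical Processes.} Two classical methods could replace the Donsker argument. Hjort and Pollard (2011) combine a lemma on uniform convergence of convex functions with a lemma on nearness of minimizers. Their method needs a convex criterion, so it does not cover $\lambda\notin[0,1]$. Foutz (1977), Yuan and Jennrich (1998) and Kuchibhotla (2018) use inverse function or fixed-point theorems to find an exact zero near the target. A further argument is then needed for global approximate minimizers.

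Our Lemma~\ref{lem:linear} obtains the local and global conclusions from one inequality, and its devices have precedents. Monotonicity along rays is the gradient form of the Hjort--Pollard argument, and Lu et al.\ use it in one step of their Lemma~3. Chen et al.\ (1999) locate GLM estimators by a lower bound for the score on a sphere. Finding a zero by minimizing a squared norm comes from the textbook proof of the inverse function theorem (Spivak 1965). Our contribution is the short proof that results from combining these devices with the three-term identity.

\section{Problem Formulation}

We use the setting and notation of Lu et al. Norms are Euclidean or operator norms, $v^{\otimes2}:=vv^\top$, and $\Pn$ denotes the sample average.

\subsection{A Misspecified Generalized Linear Model}

The label is $y\in\R^k$, and the feature matrix $X$ takes values in a compact set $\mathcal X\subset\R^{k\times d}$, so that $\|X\|\le C$ for a constant $C$. The function $b$ is convex and twice continuously differentiable on an open convex set $\Theta\subset\R^k$. The parameter set $\mB\subset\R^d$ is open and convex, and $x\beta\in\Theta$ for all $x\in\mathcal X$ and $\beta\in\mB$.

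The target $\beta^*\in\mB$ minimizes the expectation of $\ell(X,y;\beta):=b(X\beta)-y^\top X\beta$. No model for $y$ given $X$ is assumed. Put
\[
S:=X^\top\big(\nabla b(X\beta^*)-y\big),\qquad J:=\E\big[X^\top\nabla^2b(X\beta^*)X\big].
\]
The first-order condition for $\beta^*$ is $\E S=0$.

\subsection{Data Collection and Estimators}\label{sec:estimators}

The data are $n$ independent copies of $\Xi=(X,y,w,z)$. Here $z$ is an arbitrary AI output, and $w\in\{0,1\}$ records whether $y$ is observed. There are $n_P$ labeled and $n_A$ unlabeled observations. Write $g^*:=\E[y\mid X,z]$ and $e^*:=\E[w\mid X,z]$.

We call $\widehat\beta\in\mB$ a \emph{near-minimizer} for a random map $F_n:\mB\to\R^d$ if
\[
\|F_n(\widehat\beta)\|\le\inf_{\beta\in\mB}\|F_n(\beta)\|+o_P(n^{-1/2}).
\]
Estimators are taken to be measurable and may be defined arbitrarily on events of vanishing probability.

\paragraph{GAI.} For functions $e$ and $g$ of $(X,z)$, the GAI score is
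\begin{equation}\label{eq:gai}
\Psi(\Xi;e,g;\beta):=X^\top\Big[\nabla b(X\beta)-g+\frac we\,(g-y)\Big].
\end{equation}
Split the sample, independently of the data, into a fixed number of folds $I_1,\dots,I_K$, and fit $(\widehat e_j,\widehat g_j)$ without using fold $I_j$. The feasible GAI estimator $\widehat\beta^{\GAI}$ is any near-minimizer for
\begin{equation}\label{eq:crossfit}
\widehat F_n(\beta):=\frac1n\sum_{j=1}^K\sum_{i\in I_j}\Psi(\Xi_i;\widehat e_j,\widehat g_j;\beta).
\end{equation}
We write $\|\cdot\|_{Q,2}$ for the $L_2$ norm over a new observation, with the training data held fixed.

\paragraph{The Unified Family.} Given a labeling probability $\rho\in(0,1)$, a number $\lambda\in\R$ and a square-integrable $f=f(X,z)\in\R^k$, let
\begin{equation}\label{eq:family}
\begin{split}
\Psi_{\lambda,f}(\beta):={}&\frac w\rho X^\top\Big[\big(\nabla b(X\beta)-y\big)-\lambda\big(\nabla b(X\beta)-f\big)\Big]\\
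&+\frac{1-w}{1-\rho}\,\lambda X^\top\big(\nabla b(X\beta)-f\big).
\end{split}
\end{equation}
For $\lambda\in[0,1]$, the member $\widehat\beta_{\lambda,f}$ is any near-minimizer for $\Pn\Psi_{\lambda,f}$. For $\lambda\notin[0,1]$, it is a minimizer of $\|\Pn\Psi_{\lambda,f}\|$ nearest to $\widehat\beta_{0,f}$. Using a preliminary estimator is a standard remedy for multiple zeros (Small et al.\ 2000), and the proof applies equally to any other consistent choice.

\paragraph{Benchmarks.} The primary-only estimator solves $\sum_{w_i=1}\nabla_\beta\ell(X_i,y_i;\beta)=0$. Suppose that $z$ contains a square-integrable prediction $z^P$ of $y$. PPI ($\lambda=1$) and PPI++ (a tuned value $\lambda=\lambda^\star$) set to zero the gradient of
\begin{equation}\label{eq:ppi}
\frac1{m_P}\sum_{w_i=1}\big[\ell(X_i,y_i;\beta)-\lambda\,\ell(X_i,z_i^P;\beta)\big]+\frac\lambda{m_A}\sum_{w_i=0}\ell(X_i,z_i^P;\beta).
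\end{equation}
The family of Lu et al.\ corresponds to the expected sample sizes $(m_P,m_A)=(n\rho,n(1-\rho))$, and we keep this convention in Theorem~\ref{thm:main}. Section~\ref{sec:realized} treats the realized sizes.

\section{Methodology}

\subsection{The Challenges}

The estimators minimize the norm of a score over a set that may be unbounded, and they need only do so approximately. They must therefore be located before any expansion is possible. For $\lambda\notin[0,1]$ some observations receive negative weight, and the score need not be the gradient of a convex function. Finally, the limiting covariances must be compared over an infinite-dimensional family. Table~\ref{tab:compare} shows how each proof handles these tasks.

\begin{table}[ht]
\centering\small
\caption{The two proofs of the dominance theorem}\label{tab:compare}
\begin{tabular}{@{}p{3.1cm}p{7.2cm}p{4.7cm}@{}}
\toprule
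Task & Lu et al.\ (2026) & This paper\\
\midrule
Existence of a zero & An auxiliary convex loss and Theorem~2.7 of Newey and McFadden (1994) & Inequality \eqref{eq:ray}\\
\addlinespace
Consistency & The same theorem; for GAI, the convexity lemma of Pollard (1991) and a bound on an annulus & Follows from the rate\\
\addlinespace
Rate and expansion & Donsker classes and asymptotic equicontinuity (van der Vaart 1998, Chapter~19) & Inequality \eqref{eq:ray} and continuity of $\nabla^2b$\\
\addlinespace
Covariances and gap & Expansion, completion of a square, projection and recombination & Read off from \eqref{eq:split}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{One Identity and One Inequality}

Following Lu et al., define
\begin{gather*}
\zeta:=X^\top\big(\nabla b(X\beta^*)-g^*\big),\qquad \pi:=X^\top(g^*-y),\qquad h:=\lambda X^\top\big(\nabla b(X\beta^*)-f\big),\\
\delta:=h-(1-\rho)S,\qquad r:=\lambda\big(\nabla b(X\beta^*)-f\big)-(1-\rho)\big(\nabla b(X\beta^*)-g^*\big).
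\end{gather*}
Thus $S=\zeta+\pi$ and $X^\top r=h-(1-\rho)\zeta$. The identity is
\[
\Psi_{\lambda,f}(\beta^*)=\underbrace{\zeta}_{\text{features}}\;-\;\underbrace{\frac{w-\rho}{\rho(1-\rho)}\,X^\top r}_{\text{labeling decision}}\;+\;\underbrace{\frac w\rho\,\pi}_{\text{label}}.
\]
GAI has $r=0$. Every other score is thus the GAI score plus uncorrelated noise from the labeling decision.

For the inequality, note that the Jacobian of each empirical score $F_n$ involves neither $y$ nor $f$ nor any fitted function. It has a nonrandom modulus of continuity, so the law of large numbers at the single point $\beta^*$ makes it positive definite on a fixed ball. Integrating along a ray gives constants $c,R>0$ such that, with probability tending to one,
\[
\|F_n(\beta)-F_n(\beta^*)\|\ge c\,\min\{\|\beta-\beta^*\|,R\}.
\]
This holds on the ball, and on all of $\mB$ when no observation has negative weight.

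\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Dominance under Uniform Random Sampling}

\begin{assumption}[Regularity]\label{ass:reg}
$J\succ0$ and $\E\|y\|^2<\infty$.
\end{assumption}

\begin{assumption}[Uniform Random Sampling]\label{ass:random}
The indicator $w$ is independent of $(X,y,z)$, and $\rho=\E w\in(0,1)$ is known.
\end{assumption}

Lu et al.\ also assume that $\nabla^2b\succ0$, that $\E[X^\top X]\succ0$ and that $\mathrm{Cov}(y\mid X,z)$ is bounded. We do not need these conditions. The first two imply $J\succ0$, because $u^\top Ju=0$ then forces $Xu=0$ almost surely, and so $u=0$.

\begin{theorem}[Dominance; Theorem~2 of Lu et al.\ 2026]\label{thm:main}
Under Assumptions~\ref{ass:reg} and~\ref{ass:random}, the following statements hold for every $\lambda\in\R$ and every square-integrable $f$.
\begin{enumerate}
\item[(i)] We have $\sqrt n(\widehat\beta_{\lambda,f}-\beta^*)\rightsquigarrow N(0,\Sigma(\lambda,f))$, where $\Sigma(\lambda,f)=J^{-1}\Omega(\lambda,f)J^{-1}$ and
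\[
\Omega(\lambda,f):=\E\big[\Psi_{\lambda,f}(\beta^*)^{\otimes2}\big]
=\E[S^{\otimes2}]+\frac{\E[\delta^{\otimes2}]}{\rho(1-\rho)}
=\frac{\E[(S-h)^{\otimes2}]}\rho+\frac{\E[h^{\otimes2}]}{1-\rho}.
\]
In particular, $\widehat\beta_{\lambda,f}$ is consistent.
\item[(ii)] The choice $\lambda=0$ gives the primary-only estimator. The pairs $(1,z^P)$ and $(\lambda^\star,z^P)$ give PPI and PPI++. The pair $(1-\rho,g^*)$ gives GAI with the true nuisance functions.
\item[(iii)] The GAI member has $h=(1-\rho)\zeta$ and covariance $\Sigma^{\GAI}=J^{-1}\Omega^{\GAI}J^{-1}$, where $\Omega^{\GAI}=\E[\zeta^{\otimes2}]+\rho^{-1}\E[\pi^{\otimes2}]$. Moreover,
\[
\Sigma(\lambda,f)-\Sigma^{\GAI}=\frac1{\rho(1-\rho)}\,J^{-1}\E\big[(X^\top r)^{\otimes2}\big]J^{-1}\succeq0.
\]
The gap vanishes exactly when $X^\top r=0$ almost surely, that is, when $h=(1-\rho)\zeta$ almost surely.
\item[(iv)] Suppose that $\widehat e_j\equiv\rho$ and $\|\widehat g_j-g^*\|_{Q,2}=o_P(1)$ for each fold $j$. Then $\widehat\beta^{\GAI}-\widehat\beta_{1-\rho,g^*}=o_P(n^{-1/2})$. Hence $\sqrt n(\widehat\beta^{\GAI}-\beta^*)\rightsquigarrow N(0,\Sigma^{\GAI})$, and the comparison in (iii) holds for the feasible estimator.
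\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It splits the score, reads off the covariances, and then applies one lemma to the family and to the feasible estimator. Appendix~\ref{app:example} shows why the tie-breaking rule for $\lambda\notin[0,1]$ cannot be dropped.

\subsection{Realized Sample Sizes}\label{sec:realized}

Angelopoulos et al.\ (2023b) use $(m_P,m_A)=(n_P,n_A)$ in \eqref{eq:ppi} and estimate $\lambda$. Their limit law has covariances where part~(i) has second moments, so it differs from that of the corresponding family member when $\E h\ne0$. Dominance still holds, in agreement with Theorem~1 of Ji et al.\ (2025).

\begin{corollary}[Dominance with Realized Sample Sizes]\label{cor:ppi}
Let Assumptions~\ref{ass:reg} and~\ref{ass:random} hold, and let $\widehat\lambda\in[0,1]$ converge in probability to a constant $\lambda$. Let $\widetilde\beta$ minimize \eqref{eq:ppi} with $(m_P,m_A)=(n_P,n_A)$ and tuning parameter $\widehat\lambda$. Then, with $r$ formed from $(\lambda,z^P)$,
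\[
\sqrt n(\widetilde\beta-\beta^*)\rightsquigarrow N\Big(0,\;\Sigma^{\GAI}+\frac1{\rho(1-\rho)}\,J^{-1}\mathrm{Cov}(X^\top r)J^{-1}\Big).
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Extension to Estimated Labeling Probabilities}\label{sec:extension}

We now let the labeling probability be an unknown function of $(X,z)$.

\begin{assumption}[Labeling and Nuisance Rates]\label{ass:rates}
The variables $w$ and $y$ are independent given $(X,z)$, and $e^*\ge\kappa>0$. For each fold $j$,
\begin{gather*}
\|\widehat g_j-g^*\|_{Q,2}=o_P(1),\qquad \sup|\widehat e_j-e^*|=o_P(1),\\
\|\widehat e_j-e^*\|_{Q,2}\,\|\widehat g_j-g^*\|_{Q,2}=o_P(n^{-1/2}).
\end{gather*}
\end{assumption}

These three limits are the consequences of the rate assumption of Lu et al.\ that their own proof uses.

\begin{theorem}[Asymptotic Normality; Theorem~1 of Lu et al.\ 2026]\label{thm:mar}
Under Assumptions~\ref{ass:reg} and~\ref{ass:rates},
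\[
\sqrt n(\widehat\beta^{\GAI}-\beta^*)\rightsquigarrow N\Big(0,\;J^{-1}\E\big[\Psi(\Xi;e^*,g^*;\beta^*)^{\otimes2}\big]J^{-1}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:mar}. It is not needed for Theorem~\ref{thm:main}.

\section{Conclusion}

GAI dominates the unified family because it removes the only increment of the score that the choice of estimator can affect. Passing from scores to estimators takes one inequality, because the Jacobian of a canonical GLM score does not involve labels or predictions. This last fact and the boundedness of $X$ are what keep the proof short. For general losses or unbounded features, the continuity bound on the Jacobian would need further assumptions.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Angelopoulos AN, Bates S, Fannjiang C, Jordan MI, Zrnic T (2023a) Prediction-powered inference. \emph{Science} 382:669--674.
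\item Angelopoulos AN, Duchi JC, Zrnic T (2023b) PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
\item Chen K, Hu I, Ying Z (1999) Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. \emph{Ann.\ Statist.} 27:1155--1163.
\item Chernozhukov V, Chetverikov D, Demirer M, Duflo E, Hansen C, Newey W, Robins J (2018) Double/debiased machine learning for treatment and structural parameters. \emph{Econom.\ J.} 21:C1--C68.
\item Foutz RV (1977) On the unique consistent solution to the likelihood equations. \emph{J.\ Amer.\ Statist.\ Assoc.} 72:147--148.
\item Hjort NL, Pollard D (2011) Asymptotics for minimisers of convex processes. arXiv:1107.3806 (manuscript of 1993).
\item Ji W, Lei L, Zrnic T (2025) Predictions as surrogates: Revisiting surrogate outcomes in the age of AI. arXiv:2501.09731.
\item Kuchibhotla AK (2018) Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.
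\item Lee SY, Kim JK (2026) Statistical optimality of prediction-powered inference. arXiv:2606.08730.
\item Lu C, Wang M, Zhang DJ, Zhang H (2026) Generative augmented inference of LLM-generated data for market research: Theory and empirical evidence. arXiv:2604.14575.
\item Mezger V, Kr\"uger N, Hahn G (2026) Integration of external predictions for efficient estimation of the risk ratio. arXiv:2610.00769.
\item Newey WK, McFadden D (1994) Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics}, Vol.~4, Chapter~36 (Elsevier).
\item Pollard D (1991) Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7:186--199.
\item Robins JM, Rotnitzky A, Zhao LP (1994) Estimation of regression coefficients when some regressors are not always observed. \emph{J.\ Amer.\ Statist.\ Assoc.} 89:846--866.
\item Small CG, Wang J, Yang Z (2000) Eliminating multiple root problems in estimation. \emph{Statist.\ Sci.} 15:313--341.
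\item Spivak M (1965) \emph{Calculus on Manifolds} (Benjamin).
\item van der Vaart AW (1998) \emph{Asymptotic Statistics} (Cambridge University Press).
\item Yuan KH, Jennrich RI (1998) Asymptotics of estimating equations under natural conditions. \emph{J.\ Multivariate Anal.} 65:245--260.
\end{list}}

\appendix

\section{Supporting Results for Section~\ref{sec:theory}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use one lemma, proved in Appendix~\ref{app:lemma}.

\begin{lemma}[Linearization]\label{lem:linear}
Let Assumption~\ref{ass:reg} hold. Let $a$ be a bounded function of $\Xi$ with $\E[a\mid X]=1$, let $\tau_n$ be any random vectors, and put
\[
F_n(\beta):=\Pn\big[a\,X^\top\nabla b(X\beta)\big]-\tau_n .
\]
Suppose that $F_n(\beta^*)=O_P(n^{-1/2})$.
\begin{enumerate}
\item[(a)] With probability tending to one, $F_n$ has a zero within distance $O_P(n^{-1/2})$ of $\beta^*$.
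\item[(b)] Let $\widehat\beta$ be a near-minimizer for $F_n$. If $a\ge0$, or if $\widehat\beta$ is consistent, then
\[
\widehat\beta-\beta^*=-J^{-1}F_n(\beta^*)+o_P(n^{-1/2}).
\]
\end{enumerate}
\end{lemma}

\noindent\emph{Step 1 (splitting the score).} Put
\[
\xi:=\frac w\rho-\frac{1-w}{1-\rho}=\frac{w-\rho}{\rho(1-\rho)},\qquad\text{so that}\qquad\frac w\rho=1+(1-\rho)\xi .
\]
The variable $\xi$ is independent of $(X,y,z)$, with mean zero and variance $1/(\rho(1-\rho))$. By \eqref{eq:family}, $\Psi_{\lambda,f}(\beta^*)=(w/\rho)S-\xi h$. Grouping this in three ways gives
\begin{equation}\label{eq:split}
\Psi_{\lambda,f}(\beta^*)\;=\;\frac w\rho(S-h)+\frac{1-w}{1-\rho}\,h\;=\;S-\xi\delta\;=\;\zeta-\xi X^\top r+\frac w\rho\,\pi .
\end{equation}
All terms are square-integrable, because $X$ and $\nabla b(X\beta^*)$ are bounded and $y,g^*,f\in L_2$. The second grouping shows that the mean is $\E S=0$.

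Within each grouping, all cross moments vanish. In the first, $w(1-w)=0$. In the second, $\xi$ is centered and independent of $(S,\delta)$. In the third, $\zeta$ and $X^\top r$ are functions of $(X,z)$, while $\E[\xi\mid X,z]=0$ and $\E[\pi\mid X,z,w]=0$. The first two groupings therefore give the two formulas for $\Omega(\lambda,f)$ in~(i), and the third gives
\begin{equation}\label{eq:omega}
\Omega(\lambda,f)=\E[\zeta^{\otimes2}]+\frac{\E[(X^\top r)^{\otimes2}]}{\rho(1-\rho)}+\frac{\E[\pi^{\otimes2}]}\rho .
\end{equation}

\medskip\noindent\emph{Step 2 (parts (ii) and (iii)).} We have $\Psi_{0,f}=(w/\rho)\nabla_\beta\ell(X,y;\cdot)$, and the gradient of \eqref{eq:ppi} is $\Pn\Psi_{\lambda,z^P}$. Since $(1-\rho)\xi=w/\rho-1$, for every $g$ we have
\[
\Psi_{1-\rho,g}(\beta)=\frac w\rho X^\top\big(\nabla b(X\beta)-y\big)-\Big(\frac w\rho-1\Big)X^\top\big(\nabla b(X\beta)-g\big)=\Psi(\Xi;\rho,g;\beta).
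\]
This proves (ii). Only the middle term of \eqref{eq:omega} depends on $(\lambda,f)$. It is positive semidefinite, and its trace shows that it vanishes exactly when $X^\top r=0$ almost surely. The pair $(1-\rho,g^*)$ has $r=0$. Multiplying by $J^{-1}$ on both sides proves~(iii).

\medskip\noindent\emph{Step 3 (part (i)).} The map $F_n=\Pn\Psi_{\lambda,f}$ has the form in Lemma~\ref{lem:linear}, with
\[
a=(1-\lambda)\frac w\rho+\lambda\,\frac{1-w}{1-\rho}.
\]
By Step~1 and the central limit theorem, $\sqrt nF_n(\beta^*)\rightsquigarrow N(0,\Omega(\lambda,f))$. If $\lambda\in[0,1]$, then $a\ge0$, and Lemma~\ref{lem:linear}(b) gives~(i). In particular, $\widehat\beta_{0,f}$ is consistent.

For any other $\lambda$, Lemma~\ref{lem:linear}(a) provides, with probability tending to one, a zero of $F_n$ within $o_P(1)$ of $\widehat\beta_{0,f}$. The minimizers of $\|F_n\|$ are then its zeros. A nearest one exists, since it suffices to search a small closed ball in $\mB$, and it is consistent by the triangle inequality. So Lemma~\ref{lem:linear}(b) again gives~(i).

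\medskip\noindent\emph{Step 4 (part (iv)).} The map $\widehat F_n$ in \eqref{eq:crossfit} has the form in Lemma~\ref{lem:linear}, with $a=1$. By \eqref{eq:gai}, replacing $g^*$ by $\widehat g_j$ changes the score of an observation in fold $I_j$ by
\[
D=(1-\rho)\,\xi\,X^\top(\widehat g_j-g^*).
\]
Let $\E_j$ denote expectation given the partition and everything used to fit the nuisance functions for fold $j$. Under this conditioning, the $D_i$ with $i\in I_j$ are independent and centered, so
\[
\E_j\Big\|\frac1{\sqrt n}\sum_{i\in I_j}D_i\Big\|^2\le\frac{1-\rho}\rho\,C^2\,\|\widehat g_j-g^*\|_{Q,2}^2=o_P(1).
\]
By Chebyshev's inequality, the conditional probability that this normalized sum exceeds any given $\eta>0$ in norm is $o_P(1)$. Being at most one, it also tends to zero in mean. Adding the $K$ folds gives
\[
\widehat F_n(\beta^*)=\Pn\Psi_{1-\rho,g^*}(\beta^*)+o_P(n^{-1/2}).
\]
Lemma~\ref{lem:linear}(b) now gives $\widehat\beta^{\GAI}$ and $\widehat\beta_{1-\rho,g^*}$ the same expansion, which proves~(iv). \qed

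\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:lemma}

The Jacobian of $F_n$ is the symmetric matrix $H_n(\beta)=\Pn[a\,X^\top\nabla^2b(X\beta)X]$. By the law of large numbers, $\varepsilon_n:=\|H_n(\beta^*)-J\|=o_P(1)$. Let $U\subset\mB$ be a closed ball of radius $R>0$ about $\beta^*$. The map $(x,\beta)\mapsto x^\top\nabla^2b(x\beta)x$ is uniformly continuous on the compact set $\mathcal X\times U$, and $a$ is bounded. Hence there is a nonrandom nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that
\begin{equation}\label{eq:modulus}
\|H_n(\beta)-J\|\le\varepsilon_n+\omega(\|\beta-\beta^*\|)\qquad\text{for all }\beta\in U.
\end{equation}

Let $2c$ be the smallest eigenvalue of $J$, and shrink $R$ so that $\omega(R)\le c/2$. We work on the event that $\varepsilon_n\le c/2$ and $\|F_n(\beta^*)\|<cR/2$, whose probability tends to one. On this event $H_n\succeq cI$ throughout $U$. For $\beta=\beta^*+tu\in U$, with $\|u\|=1$ and $t\ge0$, it follows that
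\begin{equation}\label{eq:ray}
\begin{split}
\|F_n(\beta)-F_n(\beta^*)\|&\ge u^\top\big(F_n(\beta)-F_n(\beta^*)\big)\\
&=\int_0^tu^\top H_n(\beta^*+su)\,u\,ds\;\ge\;c\min\{t,R\}.
\end{split}
\end{equation}
If $a\ge0$, convexity of $b$ makes the integrand nonnegative everywhere, so \eqref{eq:ray} holds for every $\beta$ in the convex set $\mB$.

(a) By \eqref{eq:ray}, $\|F_n\|>cR/2>\|F_n(\beta^*)\|$ on the boundary of $U$. So $\|F_n\|^2$ attains its minimum over $U$ at an interior point, where its gradient $2H_nF_n$ vanishes. Since $H_n$ is invertible there, this point is a zero of $F_n$. By \eqref{eq:ray}, it lies within $\|F_n(\beta^*)\|/c$ of $\beta^*$.

(b) By (a), $F_n(\widehat\beta)=o_P(n^{-1/2})$. Under either hypothesis, \eqref{eq:ray} applies at $\widehat\beta$ with probability tending to one. Its left side is $O_P(n^{-1/2})$ and $R$ is fixed, so $T:=\|\widehat\beta-\beta^*\|=O_P(n^{-1/2})$. In particular, $\widehat\beta\in U$ with probability tending to one. Integrating \eqref{eq:modulus} along the segment from $\beta^*$ to $\widehat\beta$ then gives
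\[
\big\|F_n(\widehat\beta)-F_n(\beta^*)-J(\widehat\beta-\beta^*)\big\|\le\big(\varepsilon_n+\omega(T)\big)T=o_P(n^{-1/2}).
\]
Since $F_n(\widehat\beta)=o_P(n^{-1/2})$ and $J$ is invertible, the expansion follows. \qed

\subsection{Proof of Corollary~\ref{cor:ppi}}\label{app:cor}

Let $F_n$ be the gradient of the objective. It has the form in Lemma~\ref{lem:linear}, except that its weights
\[
\widehat a_i=(1-\widehat\lambda)\,w_i\,\frac n{n_P}+\widehat\lambda\,(1-w_i)\,\frac n{n_A}\ge0
\]
depend on the whole sample. The objective is therefore convex, and its minimizers are the zeros of $F_n$. With $a$ as in Step~3, we have $\max_i|\widehat a_i-a_i|=o_P(1)$, so \eqref{eq:modulus} holds with a larger $\varepsilon_n=o_P(1)$. The proof of Lemma~\ref{lem:linear} uses the weights only through \eqref{eq:modulus} and their sign, so the lemma remains valid.

Put $q:=X^\top(\nabla b(X\beta^*)-z^P)$ and $\bar q:=q-\E q$. The constant $\E q$ cancels between the two samples, so
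\[
F_n(\beta^*)=\frac1{n_P}\sum_{w_i=1}(S_i-\widehat\lambda\bar q_i)+\frac{\widehat\lambda}{n_A}\sum_{w_i=0}\bar q_i .
\]
The sums $\sum_iw_iS_i$, $\sum_iw_i\bar q_i$ and $\sum_i(1-w_i)\bar q_i$ have independent, centered, square-integrable terms, so each is $O_P(\sqrt n)$. Replacing $(n_P,n_A,\widehat\lambda)$ by $(n\rho,n(1-\rho),\lambda)$ thus changes $F_n(\beta^*)$ by $o_P(n^{-1/2})$. Since $\E\zeta=\E S-\E\pi=0$, we have $\E h=\E[X^\top r]$, and the resulting average is
\[
\Pn\Big[\frac w\rho S-\xi(h-\E h)\Big]=\Pn\Big[\zeta-\xi\big(X^\top r-\E[X^\top r]\big)+\frac w\rho\,\pi\Big].
\]
The three terms are centered and orthogonal, as in Step~1. The central limit theorem and Lemma~\ref{lem:linear} finish the proof. \qed

\subsection{An Example of Failure of Consistency}\label{app:example}

\begin{example}[Distant Zeros for $\lambda\notin{[0,1]}$]\label{ex:roots}
Take Poisson regression, with $k=d=1$, $b=\exp$ and $\mB=\R$. Let $X$ be uniform on $[1,2]$, let $y$ be an independent Poisson variable with mean one, and let $z$ be constant. Label at random with $\rho=1/2$. Then $\beta^*=0$, and all the assumptions of Lu et al.\ hold.

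For $\lambda=2$ and $f\equiv1$, the empirical score is
\[
F_n(\beta)=\frac1n\sum_{i=1}^n(4-6w_i)X_i\exp(X_i\beta)-\tau_n,
\]
where $\tau_n$ does not depend on $\beta$. By the law of large numbers, $F_n(1)\to\E[X(\exp X-1)]>0$ in probability. The largest $X_i$ is almost surely unique, and its observation is labeled with probability $1/2$. On that event the dominant exponential has a negative coefficient, so $F_n(\beta)\to-\infty$ as $\beta\to\infty$.

With probability at least $1/2-o(1)$, the function $F_n$ therefore has a zero in $(1,\infty)$. That zero is a global minimizer of $|F_n|$, and an estimator that selects it whenever it exists is inconsistent. \hfill$\blacksquare$
\end{example}

\section{Supporting Results for Section~\ref{sec:extension}}

\subsection{Proof of Theorem~\ref{thm:mar}}\label{app:mar}

The score $\Psi(\Xi;e^*,g^*;\beta^*)=\zeta+(w/e^*)\pi$ is square-integrable. It is centered because $\E\zeta=0$ and $\E[\pi\mid X,z,w]=0$. Fix a fold $j$, and write $\Delta_g:=\widehat g_j-g^*$ and $\Delta_e:=\widehat e_j-e^*$. Using the fitted functions changes the score by
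\[
D=\Big(\frac w{\widehat e_j}-1\Big)X^\top\Delta_g-\frac{w\,\Delta_e}{\widehat e_j\,e^*}\,\pi .
\]
The event $\sup|\Delta_e|\le\kappa/2$ is determined by the fitted functions, and its probability tends to one. On it $\widehat e_j\ge\kappa/2$, so with $\E_j$ as in Step~4 of Appendix~\ref{app:main},
\begin{align*}
\|\E_jD\|&=\Big\|\E_j\Big[\frac{\Delta_e}{\widehat e_j}X^\top\Delta_g\Big]\Big\|\le\frac{2C}\kappa\,\|\Delta_e\|_{Q,2}\|\Delta_g\|_{Q,2}=o_P(n^{-1/2}),\\
\big(\E_j\|D\|^2\big)^{1/2}&\le\frac{2C}\kappa\,\|\Delta_g\|_{Q,2}+\frac2{\kappa^2}\,\|\pi\|_{Q,2}\,\sup|\Delta_e|=o_P(1).
\end{align*}
Consequently,
\[
\E_j\Big\|\frac1{\sqrt n}\sum_{i\in I_j}D_i\Big\|^2\le\E_j\|D\|^2+n\|\E_jD\|^2=o_P(1).
\]
As in Step~4, Chebyshev's inequality gives $\widehat F_n(\beta^*)=\Pn[\zeta+(w/e^*)\pi]+o_P(n^{-1/2})$. The central limit theorem and Lemma~\ref{lem:linear}(b), with $a=1$, complete the proof. \qed

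\end{document}
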